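# A Universal Sample–Communication Tradeoff for Verifying Distribution Properties

Claude

*Autonomous unpublished manuscript*

## Abstract

An untrusted analyst reports the value of a statistic of an unknown distribution. Estimating the statistic directly would take $T$ samples. How much can a verifier save by interacting with the analyst? Chiesa and Gur showed that a public-coin proof with $s$ samples and $c$ bits of communication must satisfy $s\cdot c=\Omega(T)$. For secret coins, communication lower bounds were known only for particular tasks, through recent work of Herman.

We prove that $s\cdot\min\{s,c\}=\widetilde\Omega(T)$ for *every* statistic that is Lipschitz in total variation distance, and for tolerant verification of *every* convex property. The bound allows secret coins and any number of rounds, and it assumes no symmetry.

We then determine the entire tradeoff for tolerant verification of each label-invariant property, up to logarithmic factors and a small slack in the thresholds. A single parameter $R$, defined through majorization, governs it: a proof system exists exactly when $s\cdot\min\{s,c\}$ reaches $R$. For every label-invariant Lipschitz statistic, verification turns out to be exactly quadratically cheaper than estimation. With quantum messages and classical samples, all these results hold with $c^2$ in place of $c$.

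## 1 Introduction

A data analyst has studied an unknown distribution and announces a conclusion: the distribution is nearly monotone, or has large support, or is fitted poorly by every model in some class. We hold only a few samples, but we may question the analyst. How many samples do we need, and how long must the conversation be? Can these costs be read off from the conclusion itself?

Chiesa and Gur [CG18] formalized this setting through interactive proofs for distribution properties, and efficient protocols are now known for broad families [HR22, HR23, HR24, HR25]. Almost all of them use secret coins, which places them outside the general lower bound of [CG18]. The first communication lower bounds for such protocols are due to Herman [Her26]. He reduced set disjointness to a *noisy collisions problem* and deduced bounds for entropy, support size, distance from uniform, identity and monotonicity.

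That work leaves two questions. Is there a lower bound for secret-coin proofs that applies to every statistic? Are there obstacles to verification besides the one that disjointness exposes? We prove such a general bound. For tolerant verification of label-invariant properties, we also show that there is no further obstacle.

### 1.1 Our Results

**The model.** A promise problem is a pair $(\mathcal Y,\mathcal N)$ of disjoint sets of distributions over $[N]$. In a proof system, the verifier draws at most $s\ge2$ samples from the input $D$ and exchanges at most $c\ge1$ bits with a prover.

- **Completeness:** For each $D\in\mathcal Y$, some strategy $P_D$ makes the verifier accept with probability at least $2/3$.
- **Soundness:** For each $D\in\mathcal N$, no strategy makes it accept with probability above $1/3$.

We count samples and communication, and do not bound running time. Distances are in total variation, denoted $\delta_{TV}$. We write $\mathrm{Ball}_\varepsilon(Q)$ for the distributions within $\varepsilon$ of $Q$, and $\widehat Q_T$ for the empirical distribution of $T$ samples from $Q$. Tildes hide factors $\mathrm{poly}(\log N,1/\varepsilon)$.

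In *$(\delta_c,\delta_f)$-tolerant verification* of a property $\mathcal P$, the YES instances are within $\delta_c$ of $\mathcal P$ and the NO instances are at distance at least $\delta_f$. A statistic $f$ is *Lipschitz* if $|f(D)-f(D')|\le\delta_{TV}(D,D')$. To *verify $f$ to accuracy $\varepsilon$* is to have, for each claimed value $v$, a proof system with $\mathcal Y=\{D:|f(D)-v|\le\varepsilon\}$ and $\mathcal N=\{D:|f(D)-v|\ge2\varepsilon\}$. We let $T_f(\varepsilon)$ be the sample complexity of estimating $f$ to within $\varepsilon$, with probability $2/3$, without a prover.

Our first theorem says that a claim with a cheap proof remains approximately true of a small sample.

**Theorem 1.1 (General lower bound).** *There is an absolute constant $C$ such that the following holds. Suppose $(\mathcal Y,\mathcal N)$ has a proof system with $s$ samples and $c$ bits. Let $\varepsilon\in(0,1)$ and*
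$$T\ \ge\ C\,\varepsilon^{-2}\cdot s\cdot\min\{s,c\}\cdot\log^2 s. \tag{1}$$
*If $\mathrm{Ball}_\varepsilon(Q)\subseteq\mathcal Y$, then $\mathrm{Ball}_\varepsilon(\widehat Q_T)\not\subseteq\mathcal N$ with probability at least $0.8$.*

**Corollary 1.2 (The tradeoff for secret coins).** *Let $T$ satisfy (1).*

1. *If a Lipschitz statistic $f$ can be verified to accuracy $\varepsilon$ with $s$ samples and $c$ bits, then for every $Q$ we have $|f(\widehat Q_T)-f(Q)|\le3\varepsilon$ with probability at least $0.8$. Hence $s\cdot\min\{s,c\}=\widetilde\Omega(T_f(3\varepsilon))$.*
2. *If a convex property has a $(\delta_c,\delta_f)$-tolerant proof system with $s$ samples and $c$ bits, and $\varepsilon\le\delta_c$, then it has a $(\delta_c-\varepsilon,\delta_f+2\varepsilon)$-tolerant tester that uses $T$ samples and no prover.*

A property or statistic is *label-invariant* if permuting the domain does not affect it. For these we obtain a complete answer.

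Call $Q$ an *$r$-blur* of $D$ if it is obtained by keeping $r$ largest probabilities of $D$ and applying a doubly stochastic matrix to the others. The *blur rank* $R_{\mathcal P}(\delta_c,\delta_f)$ is the least $r\ge1$ for which no $r$-blur of a NO instance is a YES instance. It is at most $N$.

**Theorem 1.3 (Characterization of label-invariant properties).** *Let $\mathcal P$ be label-invariant, $0<\varepsilon\le\delta_c$ and $2\varepsilon<\delta_f-\delta_c$. Put*
$$R^-=R_{\mathcal P}(\delta_c-\varepsilon,\delta_f+\varepsilon),\qquad R^+=R_{\mathcal P}(\delta_c+\varepsilon,\delta_f-\varepsilon).$$

- ***Lower bound:** Every $(\delta_c,\delta_f)$-tolerant proof system satisfies $s\cdot\min\{s,c\}\cdot\log^2s=\Omega(\varepsilon^2R^-)$.*
- ***Upper bound:** If $s\cdot\min\{s,c\}\ge R^+$, there is a three-message $(\delta_c,\delta_f)$-tolerant proof system with $\lambda s$ samples and $\lambda c\log N$ bits, where $\lambda=\mathrm{poly}(\log(2R^+)/\varepsilon)$. The prover sends only $\lambda\log N$ of these bits.*

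**Theorem 1.4 (Square-root law).** *Let $f$ be Lipschitz and label-invariant. If $s\cdot\min\{s,c\}\ge T_f(\varepsilon/30)$, then $f$ can be verified to accuracy $\varepsilon$ with $\widetilde O(s)$ samples and $\widetilde O(c)$ bits.*

Together with Corollary 1.2, this settles every such $f$, up to a constant factor in accuracy. The verifier needs $\widetilde\Theta(\sqrt{T_f})$ samples, and with $\sqrt{T_f}\le s\le T_f$ samples it needs $\widetilde\Theta(T_f/s)$ bits.

**Theorem 1.5 (Quantum messages).** *Suppose the samples remain classical but the parties exchange $c$ qubits. Then all the results above hold with $\min\{s,c^2\}$ in place of $\min\{s,c\}$, except for the bounds on the number of messages and on the prover's share.*

For example, verifying distance from uniform to small constant accuracy with $\widetilde\Theta(\sqrt N)$ samples takes $\widetilde\Theta(N^{1/4})$ qubits, against $\widetilde\Theta(\sqrt N)$ bits.

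**Comparison to [Her26].** Herman proves $c=\Omega(N\|D\|_2^2)$ on particular hard families, in a range of $s$ that ends below $N^{2/3}$. He matches this on those families with $\widetilde O(\sqrt N)$ samples. Theorem 1.1 applies to every problem and every $s$, and its proof recovers his bound up to logarithmic factors (Remark 4.5). Theorem 1.3 is tight for each property separately, including those whose cost is far below $\sqrt N$.

**On the slack.** The gap between $R^-$ and $R^+$ is harmless for most thresholds. The function $a\mapsto\log R_{\mathcal P}(\delta_c+a,\delta_f-a)$ is nondecreasing with values in $[0,\log N]$. So the shifts $a$ at which $R^+>2R^-$ have measure at most $2\varepsilon\log N$, and we may take $\varepsilon=1/\log^2N$. Some tolerance is essential, since exact uniformity can be tested with $O(\sqrt N)$ samples and no prover.

**Public coins versus secret coins.** Secret coins can beat the public-coin tradeoff [CG18, Her26]. Corollary 1.2 limits where this can happen. It happens for one-sided claims such as being far from uniform [CPS+25, GHR25], and under promises such as small collision probability [Her26]. It never happens, beyond logarithmic factors, for the value of a Lipschitz statistic.

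**Proofs with constantly many samples.** Canonne et al. [CPS+25, Open Problem 1] ask which further tasks can be verified with $O(1)$ samples. The sample bounds in Theorem 1.3 do not involve $N$, so it answers this in the tolerant label-invariant case. A property has such proofs for all constants $0<\delta_c<\delta_f$ if and only if its blur rank is bounded for all such constants.

**Beyond label-invariant properties.** Section 4.4 applies Theorem 1.1 to identity, monotonicity and learning. For every class of VC dimension $d$, verifying the optimal error requires $s\cdot c=\widetilde\Omega(d)$. In the closely related model of PAC verification [GRSY21], Mutreja and Shafer [MS23] proved the sample bound $s=\Omega(\sqrt d)$. We claim no matching upper bound for label-sensitive problems.

**More related works.** Theorem 1.3 is a counterpart, for proofs, of Valiant's canonical tester [Val11], which has a similar slack. Closeness testing between two honest parties was studied in [AMN19], and Belovs et al. [BCL+20] found a quadratic quantum saving for it. The sources of our techniques are given in the next section.

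## 2 Technical Overview

### 2.1 The Lower Bound

We give the verifier samples from $\widehat Q_T$ while the prover acts honestly for $Q$. If the verifier still accepts, then $\widehat Q_T$ is not a NO instance. Samples from the two distributions differ only through about $s^2/T$ extra repetitions, whatever $Q$ is. When $T\gg s^2$ there are none, and the simulation argument of [CG18] finishes the proof.

For smaller $T$ we follow Herman's idea of hiding the repetitions among those caused by heavy noise elements, and of reducing from disjointness. We carry it out in two steps.

First, we add a tiny amount of noise to each side, of mass about $s/T$, so that the two samples have nearly the same law. This uses moment matching and polynomial duality, as in [Val11, WY16, CJKL22].

The prover could still expose the difference by saying where the noise lies. So we add $k$ independent copies of the noise, and show that detecting one wrongly described copy is as hard as disjointness on $k$ bits. The main new ingredient is a gadget consisting of two descriptions $H^0,H^1$ and two samples $S^0,S^1$. The sample $S^a$ is distributed *exactly* as a sample from $H^b$ unless $a=b=1$. The total noise is about $ks/T$, so we can afford $k\approx T/s$.

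### 2.2 The Upper Bound

We use two short guessing games. In the first, the prover shows that $D$ is *at least* as concentrated as claimed, by recovering a sample from its hash value. This adapts the set-size upper bound protocol of [For87, AH91] and is cheap at every probability scale.

In the second, the prover shows that $D$ is *at most* as concentrated as claimed, by picking out a fresh sample planted among collisions. At scale $t$ this needs about $1/\sqrt t$ samples. The verifier first discards every element that appears in $s$ further samples, which leaves a list of length about $1/(ts)$.

Playing the second game down to $t\approx1/r$ determines the $r$ largest probabilities, and the first game determines the rest up to a blur. Opposing two tests in this way comes from [HR23], and mixing collisions with fresh samples comes from [Her26]. Our prover only has to search the list for a few entries. Its answer is therefore short, and quantum search applies as in [BCW98].

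## 3 Preliminaries

### 3.1 Distributions and Verification

A *measure* is a vector $\Lambda\in\mathbb R_{\ge0}^N$. Its mass is $|\Lambda|$ and its normalization is $\overline\Lambda=\Lambda/|\Lambda|$, taken to be uniform if $\Lambda=0$. The unit mass at $x$ is $\mathbf 1_x$. Adding a measure $H$ to $\Lambda$ moves the normalization by at most $|H|/|\Lambda|$.

The random multiset $\mathrm{Poi}(\Lambda)$ contains each $x$ an independent $\mathrm{Poi}(\Lambda(x))$ number of times. Given its size, its elements in random order are i.i.d. from $\overline\Lambda$. A union of independent such multisets corresponds to the sum of the measures.

Constantly many sequential repetitions reduce both errors of a classical or quantum proof system to $0.001$, and Section 4 assumes this has been done. Define $P_D$ arbitrarily for $D\notin\mathcal Y$. Let $\mathrm{acc}(\Lambda,S)$ be the acceptance probability when the prover plays $P_{\overline\Lambda}$ and the verifier reads its samples from a random ordering of the multiset $S$. Set it to zero if $|S|<s$. Completeness, soundness and a Poisson tail bound give the following.

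**Claim 3.1.** *If $\overline\Lambda\in\mathcal Y$ and $|\Lambda|\ge100s$, then $\mathbb E\,\mathrm{acc}(\Lambda,\mathrm{Poi}(\Lambda))\ge0.998$. If $\overline{\Lambda'}\in\mathcal N$, then $\mathbb E\,\mathrm{acc}(\Lambda,\mathrm{Poi}(\Lambda'))\le0.001$ for every fixed $\Lambda$.*

### 3.2 Majorization and Polynomials

For a nonnegative vector $d$ with sorted entries $d_1\ge d_2\ge\cdots$, let
$$F_d(i)=\sum_{j\le i}d_j,\qquad h_d(t)=\sum_j(d_j-t)_+ .$$
These determine each other:
$$h_d(t)=\max_{i\ge0}\,\big(F_d(i)-it\big),\qquad F_d(i)=\min_{t\ge0}\,\big(h_d(t)+it\big), \tag{2}$$
and the minimum is attained at $t=d_i$.

**Fact 3.2 (Hardy–Littlewood–Pólya; see [MOA11]).** *If nonnegative vectors $q,d$ have equal length and mass, and $h_q\le h_d$, then $q=Md$ for a doubly stochastic matrix $M$.*

**Fact 3.3 (A. A. Markov).** *A polynomial $q$ of degree at most $J$ satisfies $\max_{[0,1]}|q'|\le2J^2\max_{[0,1]}|q|$.*

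### 3.3 Communication Complexity

In $\mathsf{DISJ}_k$, Alice holds $a\in\{0,1\}^k$, Bob holds $b\in\{0,1\}^k$, and they must decide whether $a_i=b_i=1$ for some $i$.

**Theorem 3.4 ([KS92, Raz92, Raz03]).** *With shared randomness and error $1/3$, $\mathsf{DISJ}_k$ requires $\Omega(k)$ bits, or $\Omega(\sqrt k)$ qubits.*

## 4 Proof of the Lower Bounds

All our lower bounds come from one proposition.

**Definition 4.1.** A *$\theta$-perturbation* of a distribution $Q$ is a random measure $X=\sum_iX_i\mathbf 1_{x_i}$ with $\mathbb EX=Q$. The sum is finite, the labels $x_i$ are fixed and may repeat, and the $X_i$ are independent and take finitely many values in $[0,\theta]$.

**Proposition 4.2.** *There is an absolute constant $C_0$ such that the following holds. Suppose $(\mathcal Y,\mathcal N)$ has a proof system with $s$ samples and $c$ bits, $\delta\in(0,1)$, and $\mathrm{Ball}_\delta(Q)\subseteq\mathcal Y$. If $X$ is a $\theta$-perturbation of $Q$ with*
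$$1/\theta\ \ge\ C_0\,\delta^{-1}\,s\cdot\min\{s,c\}\cdot\log^2s,$$
*then $\Pr[\mathrm{Ball}_\delta(\overline X)\subseteq\mathcal N]\le0.1$. For $c$ qubits, the same holds with $\min\{s,c^2\}$.*

Our noise has the following form. An *intensity* is a finitely supported function $\nu:(0,1]\times[N]\to\mathbb R_{\ge0}$. The random measure $\mathrm{Noise}(\nu)$ is a sum of *atoms*: for each $(w,x)$ it has an independent $\mathrm{Poi}(\nu(w,x))$ number of atoms $w\mathbf 1_x$. Its expected mass is $\|\nu\|:=\sum_{w,x}w\,\nu(w,x)$.

### 4.1 Hiding a Perturbation from the Verifier

In this lemma, the law of a sample is averaged over the random measure it is drawn from.

**Lemma 4.3.** *Let $X$ be a $\theta$-perturbation of $Q$. Let $n\ge2$ and $J=\lceil2\log_2n\rceil$, and suppose $\tau:=n\theta\le1/(16J^2)$.*

1. *The laws of $\mathrm{Poi}(nQ)$ and $\mathrm{Poi}(nX)$ are at distance $O(n\tau)$.*
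2. *There are intensities $\nu^\pm$ with $\|\nu^\pm\|=O(n\tau J^2)$ such that, for $H^\pm\sim\mathrm{Noise}(\nu^\pm)$ independent of $X$, the laws of $\mathrm{Poi}(nQ+H^+)$ and $\mathrm{Poi}(nX+H^-)$ are at distance $O(1/n)$.*

*Proof.* We treat each summand separately. Fix $i$, and let $Y=nX_i\in[0,\tau]$ and $m=\mathbb EY$. The values $m$ sum to $n$ over all $i$.

*The generating function.* A $\mathrm{Poi}(Y)$ count has generating function $\psi(z)=\mathbb Ee^{Yu}$, where $u=z-1$. For complex $|u|\le1/(2\tau)$,
$$|\psi-1-mu|\le m\tau|u|^2,\qquad|\psi-1|\le\tfrac32m|u|\le\tfrac34 .$$
Since $|\ln(1+\zeta)-\zeta|\le2|\zeta|^2$ for $|\zeta|\le3/4$, the function $\ell(z)=\ln\psi(z)-mu$ is analytic on this disc, with $|\ell(z)|\le6m\tau|u|^2$. As $\ell(1)=0$, we may write $\ell(z)=\sum_{j\ge1}\ell_j(z^j-1)$. Cauchy's estimates on $|z|=1$ and $|z|=1/(4\tau)$ give
$$|\ell_1|\le24m\tau,\qquad|\ell_j|\le24m\tau(4\tau)^{j-2}\quad(j\ge2). \tag{3}$$

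Let $\|E\|$ denote the sum of the absolute coefficients of a power series $E$. This norm is submultiplicative. So if two probability generating functions have ratio $e^{E(z)}$, their laws are within $e^{\|E\|}-1$. The ratio of $\psi$ to the generating function of $\mathrm{Poi}(m)$ is $e^{\ell}$, and $\|\ell\|=O(m\tau)$. Summing over the independent summands proves Item 1.

*Matching coefficients.* On polynomials of degree less than $J$, define
$$\Phi(q)=\sum_{j=1}^Jj\,\ell_j\,q^{(j-1)}(0),\qquad\text{so that}\quad\Phi(w^{j-1})=j!\,\ell_j .$$
Suppose $|q|\le1$ on $I=[1/(4J^2),1]$, and let $\mu=\max_{[0,1]}|q|$. Fact 3.3 gives $\mu\le1+\mu/2$, so $\mu\le2$. Applying it repeatedly gives $|q^{(j-1)}(0)|\le2(2J^2)^{j-1}$. By (3) and $8\tau J^2\le1/2$,
$$|\Phi(q)|\le48m\tau\Big(1+2J^2\sum_{j\ge2}j\,(8\tau J^2)^{j-2}\Big)\le624\,m\tau J^2 .$$
In finite dimension, the dual unit ball of the supremum norm on $I$ is the convex hull of the signed point evaluations. Hence $\Phi(q)=\sum_w\rho(w)q(w)$ for a finitely supported $\rho$ on $I$ with $\sum_w|\rho(w)|\le624m\tau J^2$.

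*The noise.* Let $\rho^\pm$ be the positive and negative parts of $\rho$. Summand $i$ contributes $e^w\rho^\pm(w)/w$ to $\nu^\pm(w,x_i)$. This adds $O(m\tau J^2)$ to $\|\nu^\pm\|$, as required. The number of sample points produced by these atoms has generating function
$$\exp\Big(\sum_{j\ge1}\beta^\pm_j(z^j-1)\Big),\qquad\beta_j^\pm=\frac1{j!}\sum_w\rho^\pm(w)\,w^{j-1}.$$
For this summand, the two generating functions compared in Item 2 therefore have ratio $e^E$, where
$$E(z)=\sum_{j\ge1}(\ell_j+\beta_j^--\beta_j^+)(z^j-1).$$
The terms with $j\le J$ vanish by the choice of $\rho$. By (3) and $\sum_w|\rho(w)|=O(m)$, the remaining terms have norm $O(m2^{-J})$. Summing over $i$ bounds the distance by $O(n2^{-J})=O(1/n)$. ∎

### 4.2 A Reduction from Disjointness

Fix an intensity $\nu$ and put $\nu'(w,x)=e^w\nu(w,x)$.

> **The gadget.**
> 1. Draw the atoms of $\mathrm{Noise}(\nu')$. Each atom $w\mathbf 1_x$ independently emits $\mathrm{Poi}(w)$ copies of $x$. Let $S^0$ be the multiset of all copies.
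> 2. Let $A$ be the sum of the atoms that emitted something, and $B$ the sum of the others.
> 3. Draw an independent $\widetilde B\sim\mathrm{Noise}(\nu)$. Set $H^0=A+B$ and $H^1=A+\widetilde B$.
> 4. Draw fresh samples $S_A\sim\mathrm{Poi}(A)$ and $S_B\sim\mathrm{Poi}(B)$. Set $S^1=S_A\cup S_B$.

**Lemma 4.4.** *Both $H^0$ and $H^1$ have expected mass at most $e\|\nu\|$. Moreover:*

1. *If $(a,b)\ne(1,1)$, then conditional on $H^b$ we have $S^a\sim\mathrm{Poi}(H^b)$.*
2. *$B\sim\mathrm{Noise}(\nu)$, and $(B,S_B)$ is independent of $(A,H^1,S_A)$.*

*Proof.* An atom of weight $w$ emits nothing with probability $e^{-w}$. By Poisson thinning, $B\sim\mathrm{Noise}(\nu)$ and $B$ is independent of $(A,S^0)$. This proves Item 2. It also shows that $(H^1,S^0)$ has the same law as $(H^0,S^0)$. Item 1 holds by construction for $b=0$, and hence also for $(a,b)=(0,1)$. The mass bound follows from $w\le1$. ∎

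*Proof of Proposition 4.2.* Suppose that $\Pr[\mathrm{Ball}_\delta(\overline X)\subseteq\mathcal N]>0.1$. Set $n=C_1s$ and $k=C_1c$, or $k=C_1c^2$ in the quantum case. Here $C_1$ is a large constant, and $C_0$ is large in terms of $C_1$. Then Lemma 4.3 applies.

First suppose the minimum in the hypothesis equals $s$. Item 1 of Lemma 4.3 puts $\mathrm{Poi}(nQ)$ within $0.001$ of $\mathrm{Poi}(nX)$. Against the strategy $P_Q$, Claim 3.1 gives acceptance probability at least $0.998$ on the former and at most $0.901$ on the latter. This is a contradiction.

Otherwise we solve $\mathsf{DISJ}_k$. The hypothesis on $\theta$ gives
$$ek\|\nu^+\|+\|\nu^-\|=O(kn^2\theta J^2)\le\delta n/2000. \tag{4}$$
Alice and Bob use shared randomness to draw $k$ independent gadgets with $\nu=\nu^+$. Alice also draws $S_Q\sim\mathrm{Poi}(nQ)$. They form
$$S=S_Q\cup\bigcup_{i\le k}S_i^{a_i}\quad\text{(Alice)},\qquad\Lambda=nQ+\sum_{i\le k}H_i^{b_i}\quad\text{(Bob)}.$$
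With fresh coins, Alice runs the verifier on $S$ and Bob runs $P_{\overline\Lambda}$. They accept with probability $\mathbb E\,\mathrm{acc}(\Lambda,S)$.

**Case I: the inputs are disjoint.** By Lemma 4.4, conditional on $\Lambda$ we have $S\sim\mathrm{Poi}(\Lambda)$. By (4) and Markov's inequality, $\overline\Lambda\in\mathrm{Ball}_\delta(Q)$ with probability at least $0.999$. So they accept with probability at least $0.997$.

**Case II: the inputs intersect**, say $a_1=b_1=1$. Write $S=(S_Q\cup S_{B_1})\cup S'$. By Lemma 4.4, the first part is independent of $(\Lambda,S')$ and has the law of $\mathrm{Poi}(nQ+H^+)$. Replace it by a sample from $\mathrm{Poi}(nX+H^-)$, with fresh $X$ and $H^-$. By Lemma 4.3, this changes the acceptance probability by at most $0.001$.

Let $W_1=A_1$. For $i>1$, let $W_i=H_i^0$ if $a_i=b_i=1$, and $W_i=H_i^{b_i}$ otherwise. Condition on $X$, on $H^-$, and on all pairs $(W_i,H_i^{b_i})$. This fixes $\Lambda$, and Alice's sample now has law $\mathrm{Poi}(\Lambda')$ for
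$$\Lambda'=nX+H^-+\sum_iW_i .$$
The mass $|X|$ has mean $1$ and variance at most $\theta$, so $|X|\ge1/2$ with probability at least $0.999$. By (4), the other terms have total mass at most $\delta n/2$ with probability at least $0.999$. When both events hold, $\overline{\Lambda'}\in\mathrm{Ball}_\delta(\overline X)$. Hence $\overline{\Lambda'}\in\mathcal N$ with probability at least $0.098$. By Claim 3.1, the original acceptance probability is at most $0.904$.

The two cases differ by a constant, so $O(1)$ repetitions solve $\mathsf{DISJ}_k$ with $O(c)$ bits or qubits. For large $C_1$ this contradicts Theorem 3.4. ∎

### 4.3 Empirical Distributions and Blurs

*Proof of Theorem 1.1.* For a large integer $K$, let the values $TX(x)\sim\mathrm{Bin}(K,TQ(x)/K)$ be independent. Then $X$ is a $(1/T)$-perturbation of $Q$. For $K$ large enough, $TX$ is within $0.01$ in law of $\mathrm{Poi}(TQ)$.

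Realize the latter as the first $T'\sim\mathrm{Poi}(T)$ terms of an i.i.d. sequence whose first $T$ terms define $\widehat Q_T$. The two empirical distributions are within $|T-T'|/T$. By Chebyshev's inequality, this is at most $\varepsilon/2$ with probability at least $0.99$. We can thus couple $\overline X$ and $\widehat Q_T$ to be within $\varepsilon/2$ with probability at least $0.98$. Now apply Proposition 4.2 with $\delta=\varepsilon/2$. ∎

*Proof of Corollary 1.2.* For Item 1, take $v=f(Q)$. With probability at least $0.8$, some $D\in\mathrm{Ball}_\varepsilon(\widehat Q_T)$ has $|f(D)-v|<2\varepsilon$.

For Item 2, accept if $\delta_{TV}(\widehat Q_T,\mathcal P)<\delta_f+\varepsilon$. Theorem 1.1 gives completeness. Distance to a convex set is a convex function, so $\mathbb E\,\delta_{TV}(\widehat Q_T,\mathcal P)\ge\delta_{TV}(Q,\mathcal P)$. One sample changes this distance by at most $1/T$, and McDiarmid's inequality gives soundness. ∎

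*Proof of the lower bound in Theorem 1.3.* Let $r$ be any integer satisfying (1) in place of $T$. We show that $R^-\le r$. Suppose that $Q$ is an $r$-blur of $D$, with matrix $M$, where $\delta_{TV}(Q,\mathcal P)\le\delta_c-\varepsilon$ and $\delta_{TV}(D,\mathcal P)\ge\delta_f+\varepsilon$.

On the $r$ kept elements let $X(x)=D(x)$. On every other element, independently let $X(x)=D(y)$ with probability $M_{xy}$. These random values are at most $1/r$, and the kept values can be split into small constants. So $X$ is a $(1/r)$-perturbation of $Q$.

Among the elements not kept, let $n_X(t)$ and $n_D(t)$ count the entries exceeding $t$. The columns of $M$ sum to one, so $n_X(t)$ has mean $n_D(t)$. Its variance is at most $n_D(t)\le1/t$. Matching these entries in sorted order gives a permutation $\pi$ with
$$\mathbb E\|X-\pi(D)\|_1=\int_0^{1/r}\mathbb E|n_X(t)-n_D(t)|\,dt\le\frac2{\sqrt r}.$$
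With probability at least $1/2$, therefore, $\delta_{TV}(\overline X,\pi(D))\le4/\sqrt r\le\varepsilon/2$. By label invariance, $\mathrm{Ball}_{\varepsilon/2}(\overline X)$ then consists of NO instances. This contradicts Proposition 4.2. ∎

The same proofs give the lower bounds in Theorem 1.5.

**Remark 4.5 (What the proof uses).** Soundness is invoked only against the honest strategy for another fixed distribution. As in [Her26], the lower bounds therefore cover arguments that have efficient honest provers and are sound against efficient nonuniform provers.

Completeness is invoked only on inputs $\overline\Lambda$. The noise in $\Lambda$ at label $x$ has mean and variance at most $nQ(x)$. So with high constant probability, $\|\overline\Lambda\|_2^2=O(\|Q\|_2^2+1/s)$. Take $Q$ uniform, and regard the verifier as drawing $K$ samples for any $s\le K\le N$. For tolerant uniformity, this gives $c=\widetilde\Omega(N/K)$ already on inputs of collision probability $O(1/K)$.

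### 4.4 Label-Sensitive Applications

**Corollary 4.6.** *For constant thresholds, $s\cdot\min\{s,c\}\cdot\log^2s$ is:*

1. *$\Omega(d)$ for verifying, to accuracy $1/10$, the least classification error within any given class of VC dimension $d$;*
2. *$\Omega(2^d)$ for tolerant monotonicity on $\{0,1\}^d$, when $0<\delta_c<\delta_f<5/8$;*
3. *$\Omega(K)$ for tolerant identity to any fixed $Q$ that gives mass less than $1-\beta$ to every set of $K$ elements, when $0<\delta_c<\delta_f<\beta$.*

*Proof.* Let $T$ satisfy (1), with $\varepsilon=1/10$ in Item 1 and a small enough constant $\varepsilon$ in the others.

1. Let $Q$ be uniform on $d$ shattered points with uniformly random labels, so the least error is $1/2$. By Corollary 1.2, the least error on $\widehat Q_T$ has expectation at least $0.16$. Fitting the first occurrence of each point gives expected error at most $T/d$.
2. Let $Q$ be uniform. By [Her26, Lemma 4.19], a random affine relabeling of any distribution supported on at most a third of the cube is $5/8$-far from monotone with probability $1-o(1)$. The law of $\widehat Q_T$ is invariant under relabeling, so Theorem 1.1 forces $T>2^d/3$.
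3. By Theorem 1.1, some distribution supported on at most $T$ elements is within $\beta$ of $Q$. Hence $T>K$. ∎

## 5 An Optimal Protocol for Every Label-Invariant Property

All our upper bounds use one protocol, in which only the final decision depends on the property.

**Proposition 5.1.** *Let $\mathcal Y$ be any set of distributions over $[N]$, and let $r\in[N]$, $m\ge1$ and $\varepsilon\in(0,1)$. There is a three-message protocol with the following guarantees.*

- ***Completeness.** Every $D\in\mathcal Y$ is accepted with probability at least $0.9$.*
- ***Soundness.** If no $r$-blur of $D$ is within $\varepsilon$ of a relabeling of a member of $\mathcal Y$, then every prover is rejected with probability at least $0.9$.*

*For $\lambda=\mathrm{poly}(\log(2r)/\varepsilon)$, it uses $\lambda(\sqrt r+m)$ samples and $\lambda(1+r/m)\log N$ bits, of which the prover sends $\lambda\log N$. With more rounds, $\lambda\sqrt{1+r/m}\,\log N$ qubits suffice.*

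The proof is in Appendix A.

*Proof of the upper bound in Theorem 1.3.* Take $r=R^+$ and $m=s$, and let $\mathcal Y$ be the set of YES instances. By the definition of $R^+$, no $r$-blur of a NO instance is within $\delta_c+\varepsilon$ of $\mathcal P$, so soundness applies. The hypothesis gives $\sqrt r\le s$ and $r/m\le c$. ∎

*Proof of Theorem 1.4.* An estimator of accuracy $\varepsilon/30$ verifies $f$ to accuracy $\varepsilon/10$ while ignoring the prover. Apply Corollary 1.2 with $c=1$. It gives $T=\widetilde O(T_f(\varepsilon/30)+1)$ such that, for every $Q$, we have $|f(\widehat Q_T)-f(Q)|\le0.3\varepsilon$ with probability at least $0.8$.

Set $r=\min\{N,\lceil40T/\varepsilon\rceil\}$ and let $Q$ be an $r$-blur of $D$. We claim that $|f(D)-f(Q)|\le0.7\varepsilon$. This is trivial if $r=N$. Otherwise, couple $T$ draws from $D$ and from $Q$ so that each pair consists either of the same kept element or of two elements that are not kept.

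Call a pair of the second kind *bad* if either of its elements occurs again in its own sample. These elements have probability at most $1/r$, so the expected fraction of bad pairs is at most $2T/r$. A single permutation of $[N]$ matches all pairs that are not bad. So with probability at least $1/2$,
$$|f(\widehat D_T)-f(\widehat Q_T)|\le4T/r\le0.1\varepsilon .$$
With positive probability both empirical values are also accurate, which proves the claim.

Now run Proposition 5.1 with $m=s$, accuracy $\varepsilon/10$ and $\mathcal Y=\{Q:|f(Q)-v|\le\varepsilon\}$. It rejects every $D$ with $|f(D)-v|>1.8\varepsilon$. ∎

The quantum cost in Proposition 5.1 gives the upper bounds of Theorem 1.5 in the same way.

## A The Protocol: Full Description

Let $1/\gamma=\lceil C_2(\log(2r)/\varepsilon)^5\rceil$ for a large constant $C_2$. Alongside $h_D$ we use
$$g_D(t)=\sum_xD(x)\,\big(1-D(x)/t\big)_+ .$$
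Both functions take values in $[0,1]$ and are $1$-Lipschitz in $\ln t$.

A *game* consists of a question and an answer, after which the verifier computes a score. Answers are sets, and an illegal answer is replaced by the empty set. A game *certifies* a number $v$ if:

- all scores have absolute value $O(1/\gamma)$;
- every strategy has expected score at most $v+O(\gamma)$;
- the honest strategy has expected score at least $v-O(\gamma)$.

### A.1 Component I: The Hashing Game

> **Hashing game at $t\in(0,1]$.** Let $b$ be the power of two in $[1/t,2/t)$.
> 1. **V:** Draw $x\sim D$, a pairwise independent hash function $\phi:[N]\to[b]$, and a fair coin. On heads let $y=\phi(x)$, and on tails let $y$ be uniform. Send $(\phi,y)$.
> 2. **P:** Send $A\subseteq\phi^{-1}(y)$ with $|A|\le1/\gamma$.
>
> The score is $2\cdot\mathbf 1[x\in A]$ on heads and $-2tb|A|$ on tails.

**Claim A.1.** *The hashing game certifies $h_D(t)$.*

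*Proof.* Fix $\phi$ and a deterministic strategy, and let $U$ be the union of its answers over all $y$. The expected score is $D(U)-t|U|\le h_D(t)$.

The honest prover sends all elements of $\phi^{-1}(y)$ with probability above $t$, or the empty set if there are more than $1/\gamma$ of them. Each such element shares its hash value with at most one other such element in expectation. So it is missing from $U$ with probability at most $\gamma$. ∎

### A.2 Component II: The Collisions Game

Split each element into $\gamma^{-2}$ equally likely copies, obtaining a distribution $D'$ whose probabilities are at most $\gamma^2$. For $t'=\gamma^2t$ we have $g_{D'}(t')=g_D(t)$.

> **Collisions game at $t\in(0,1]$.** Let $n=1/\sqrt{t'}$, $m'=\min\{m,\gamma/t'\}$ and $k=\lceil\gamma^{-2}(1+1/(t'm'))\rceil$.
> 1. **V:** Draw four independent Poissonized samples from $D'$, of expected sizes $1,n,n,m'$. Let $X,Y_1,Y_2,Z$ be their supports, and set $Y=Y_1\cap Y_2$. Send $L=(X\cup Y)\setminus Z$ in sorted order, or the empty list if $|L|>k$.
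> 2. **P:** Send a subset $A$ of the list with $|A|\le1/\gamma$.
>
> The score is $|A\cap X|-|A\cap Y|$.

**Claim A.2.** *The collisions game certifies $g_D(t)$.*

*Proof.* The score is $\sum_{x\in A}\xi_x$, where $\xi_x=\mathbf 1[x\notin Z]\,(\mathbf 1[x\in X]-\mathbf 1[x\in Y])$. If $D'(x)=p$, then $\xi_x$ has mean
$$\varphi(p)=e^{-m'p}\big[(1-e^{-p})-(1-e^{-np})^2\big].$$
For $p\ge3t'$ we have $(1-e^{-np})^2\ge0.39\min\{p^2/t',1\}\ge p$, so $\varphi(p)\le0$. For $p<3t'$, each of $p$, $np$ and $m'p$ is at most $3\gamma$, so
$$\varphi(p)=p(1-p/t')\pm O(\gamma p).$$

*Any strategy.* Memberships are independent across elements, and $\xi_x=0$ when $x\notin L$. Hence for $x\in L$,
$$\mathbb E[\xi_x\mid L]=\varphi(D'(x))/\Pr[x\in L].$$
The prover can do no better than to take all the positive terms. Averaging over $L$ bounds its expected score by $\sum_x\varphi(D'(x))_+\le g_D(t)+O(\gamma)$.

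*The honest strategy.* Let $L_0=\{x\in L:D'(x)\le t'\}$. The honest prover sends $L_0$ when this is legal, and the empty set otherwise. Without the two size limits, its expected score would be $g_D(t)\pm O(\gamma)$.

The size $|L_0|$ is a sum of independent indicators with mean at most $2$, so $\mathbb E|L_0|^2\le6$. The limit on $|A|$ therefore costs at most $6\gamma$. Also,
$$\mathbb E|L|\le1+\sum_xn^2D'(x)^2e^{-m'D'(x)}\le1+\frac1{t'm'} .$$
Thus $\Pr[|L|>k]\le\gamma^2$, and by Cauchy–Schwarz the limit on $|L|$ costs at most $\sqrt6\,\gamma$. ∎

### A.3 Component III: From Scores to a Blur

**Lemma A.3.** *Let $t_0=\gamma^2/r$. Suppose $h_D\ge h_Q-O(\gamma)$ on $(0,1]$ and $g_D\ge g_Q-O(\gamma)$ on $[t_0,1]$. Then some $r$-blur of $D$ is within $\varepsilon$ of a relabeling of $Q$.*

*Proof.* We may assume that $D$ and $Q$ are sorted in nonincreasing order.

*Step 1: the inequality for $h$ is nearly tight.* Except at finitely many $t$,
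$$h_D-th_D'=\sum_{D(x)>t}D(x),\qquad g_D+tg_D'=\sum_{D(x)<t}D(x).$$
These sum to $1$, and likewise for $Q$. Put $u=h_D-h_Q$, $v=g_D-g_Q$ and $y=v-u$. Subtracting the two identities gives
$$ty'=-(u+v),\qquad(ty)'=-2u\le O(\gamma).$$
Let $t_1=\gamma/r$. Integrating the second relation over $[t_0,t_1]$ and using $|y|\le2$ gives $y(t_1)\le O(\gamma)$. Also $y(1)=v(1)\ge-O(\gamma)$. Therefore
$$\int_{t_1}^1(u+v)\,\frac{dt}t=y(t_1)-y(1)\le O(\gamma).$$
Since $u,v\ge-O(\gamma)$, it follows that $\int_{t_1}^1u_+\,dt/t=O(\gamma\ln(r/\gamma))$.

The function $u$ is $2$-Lipschitz in $\ln t$ and vanishes at $1$. So a positive value $u(t)$ contributes at least $u(t)^2/4$ to the last integral. We obtain $\eta=O(\sqrt{\gamma\ln(r/\gamma)})$, with $\eta\ge\gamma$, such that $u\ge-\eta$ everywhere and $u\le\eta$ on $[t_1,1]$.

*Step 2: partial sums.* By (2), $F_D(i)\ge F_Q(i)-\eta$ for all $i$. For $i\le r$, take $t=\max\{Q_i,t_1\}$ to get
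$$F_D(i)\le h_D(t)+it\le h_Q(Q_i)+\eta+iQ_i+rt_1\le F_Q(i)+2\eta .$$

*Step 3: the largest entries.* We average over growing windows, as in [Bir87]. Let $\zeta=\sqrt\eta\le1/2$ and $w_i=\lceil\zeta i\rceil$. For $i\le r$, averaging over the $w_i$ positions ending at $i$ gives
$$D_i\le Q_{i-w_i+1}+4\eta/(\zeta i).$$
Expand $\sum_{i\le r}(Q_{i-w_i+1}-Q_i)$ into differences $Q_j-Q_{j+1}$. The $j$th difference occurs only for $j<i<j/(1-\zeta)$, hence at most $2\zeta j$ times. So this sum is at most $2\zeta$, and
$$\sum_{i\le r}(D_i-Q_i)_+\le2\zeta+4\eta(1+\ln r)/\zeta .$$
Together with Step 2, this gives $\sum_{i\le r}|D_i-Q_i|=O(\sqrt\eta\log(2r))$.

*Step 4: the other entries.* Suppose $r<N$, and let $d$ and $q$ consist of the entries of $D$ and $Q$ after position $r$. By Step 2, their masses differ by at most $2\eta$ and $F_q\le F_d+3\eta$. Hence $h_q\le h_d+3\eta$.

Lower the largest entries of $q$ to a common level so as to remove mass $\min\{3\eta,|q|\}$. The result $q'$ satisfies $h_{q'}=(h_q-3\eta)_+\le h_d$, and in particular $|q'|\le|d|$. Next raise the smallest entries of $q'$ to a common level $a$, obtaining $q''$ of mass $|d|$.

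For $t\ge a$ we have $h_{q''}(t)=h_{q'}(t)\le h_d(t)$. For $t<a$ we have $h_{q''}(t)=|d|-(N-r)t\le h_d(t)$. By Fact 3.2, $(D_1,\dots,D_r,q'')$ is an $r$-blur of $D$.

Finally, $\|q''-q\|_1\le8\eta$. So this blur, or $D$ itself when $r=N$, is within $O(\sqrt\eta\log(2r))$ of $Q$. This is at most $\varepsilon$ by the choice of $\gamma$. ∎

### A.4 Assembling the Protocol

The *grid* consists of the numbers $(1+\gamma)^{-i}$ for $i\ge0$. For $1\le j<1/\gamma$, let $a_j(D)$ be the largest grid point $t$ with $h_D(t)\ge j\gamma$. It is at least $\gamma/(2N)$, because $h_D(t)\ge1-Nt$.

> **The protocol.**
> 1. **P:** Announce grid points $a_j\ge\gamma/(2N)$ for $1\le j<1/\gamma$. The honest prover uses $a_j(D)$.
> 2. **V and P:** Play the hashing game at every $a_j$, and the collisions game at every grid point in $[t_0/2,1]$. Play each game $\Theta(\gamma^{-4}\log(r/\gamma))$ times, with all plays independent and in parallel.
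> 3. **V:** Accept if some $Q\in\mathcal Y$ has $a_j(Q)=a_j$ for all $j$, and every game's average score is at least the corresponding value of $h_Q$ or $g_Q$ minus $C_3\gamma$.

Here $C_3$ is a large absolute constant, fixed before $C_2$. The verifier also rejects if it would need more than $100$ times its expected number of samples.

**Completeness.** By Claims A.1 and A.2 and Hoeffding's inequality, the choice $Q=D$ passes with probability at least $0.99$. The sample limit costs a further $0.01$.

**Soundness.** Fix the prover's coins, and hence its first message. For a question $z$ in a game certifying $v$, let $V(z)$ be the largest conditional expected score of any answer. Then $\mathbb EV(z)\le v+O(\gamma)$.

Conditional on all the questions, the answers are fixed and the scores are independent, each with mean at most its own $V(z)$. Apply Hoeffding's inequality once to these scores and once to the independent values $V(z)$. With probability at least $0.99$, every game's average score is at most its certified value plus $O(\gamma)$.

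Suppose this event holds and the verifier accepts with witness $Q$. Then $g_D\ge g_Q-O(\gamma)$ at the tested grid points, and by the Lipschitz bound on all of $[t_0,1]$.

Now take $t\in(0,1]$ with $h_Q(t)\ge\gamma$, and let $j=\lfloor h_Q(t)/\gamma\rfloor$. Then $a_j\ge t/(1+\gamma)$, so
$$h_D(t)\ge h_D(a_j)-\gamma\ge j\gamma-O(\gamma)\ge h_Q(t)-O(\gamma).$$
The same bound is trivial when $h_Q(t)<\gamma$. By Lemma A.3, some $r$-blur of $D$ is within $\varepsilon$ of a relabeling of $Q$, which the soundness hypothesis excludes.

**Sample and communication complexity.** There are $\mathrm{poly}(1/\gamma)$ plays. Each collisions game has $t\ge\gamma^2/(2r)$. It therefore uses $\mathrm{poly}(1/\gamma)(\sqrt r+m)$ samples in expectation, and its list has length at most $k=\mathrm{poly}(1/\gamma)(1+r/m)$. Each hashing game uses one sample. Everything sent other than the lists takes $\mathrm{poly}(1/\gamma)\log N$ bits.

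### A.5 Quantum Messages

The verifier generates all the lists as before and pads each to its length bound $k$, but does not send them. Instead it answers a bounded number of queries. In each query the prover sends a register, and the verifier applies $|i,z\rangle\mapsto|i,z\oplus L_i\rangle$ and returns it.

The honest prover needs only to find $L_0$, or to learn that $|L_0|>1/\gamma$. Quantum search [BBHT98] finds a new element of $L_0$, if there is one, with constant probability in $O(\sqrt k)$ queries. So $\mathrm{poly}(1/\gamma)\sqrt k$ queries per list produce all the honest answers with probability at least $0.99$. Each query costs $O(\log(N/\gamma))$ qubits.

An unbounded classical prover who is given the lists can simulate any quantum prover's interaction, so soundness is unchanged. This completes the proof of Proposition 5.1. ∎
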